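# Painlevé Limit Shapes of Minimum-Energy Controls for Bloch Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum-energy pulses that steer an ensemble of Bloch systems to a common target are usually computed one instance at a time. We ask whether they have a common shape. We consider dispersion in the Larmor frequency only, no relaxation or amplitude bound, and a flip angle strictly between $0$ and $\pi$. Suppose that the optimal energy is large compared with both the largest frequency offset and the reciprocal of the duration. We prove that the optimal control, read backward from the final time and rescaled by its energy, is then close in $L^2$ to a function given by the third Painlevé equation. This function depends only on the flip angle. The error bound is a power law, uniform in the frequency set, the duration, and the $L^p$ norm used for the terminal error. We also treat finitely many frequency bands with a fixed uniform tolerance. As the duration grows, the optimal controls converge to a pulse generated by an explicit feedback law with one auxiliary spin per band edge. For a single band this law reduces to the fifth Painlevé equation.

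## 1. Introduction

Many experiments in magnetic resonance and quantum technology act on a large population of two-level systems through one common field. The members of the population precess at different frequencies, and a broadband pulse must bring all of them close to the same state at the same instant. Since the field heats the sample and loads the hardware, pulses of least energy are of particular interest.

The standard model is the Bloch ensemble

$$
\frac{d}{dt}X(t,\omega)=\mathcal A(\omega,u)X(t,\omega),\qquad 
\mathcal A(\omega,u)=\begin{bmatrix}0&-\omega&u_1\\ \omega&0&-u_2\\ -u_1&u_2&0\end{bmatrix},
\tag{1.1}
$$

where we write the control as $u=u_1-iu_2$. Its approximate controllability is well understood [2, 3]. Wang and Li [1] proposed an iterative method for fixed-endpoint optimal control of bilinear ensembles, and their final example is a minimum-energy $\pi/2$ pulse for (1.1) with $\omega\in[-1,1]$. On a whole band, however, the endpoint cannot be met exactly (Remark 1). A computed pulse therefore depends on a tolerance, an error norm, a duration, and a choice of frequencies, and its energy diverges as the tolerance on the band is tightened. Does the pulse settle to a definite shape, and which of these choices does the shape remember?

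Earlier work on energy-optimal pulses includes numerical surveys [4] and solutions of the maximum principle for the first few orders of robustness [5]. The Shinnar–Le Roux transform [6] turns the discretized problem into polynomial design, for which a semidefinite relaxation is observed to be nearly always tight [7]. Inverse scattering gives self-refocused pulses [8] and the least-energy pulse for a magnetization profile prescribed on the whole frequency axis [9]. Closest to our setting is the half-pulse construction of Magland and Epstein [10, 11], which gives the least-energy self-refocused pulse of unlimited duration with one transverse component prescribed at all frequencies. In the ensemble problem the profile is itself unknown and the duration is finite. To our knowledge, no limit shape has been identified for it.

In this paper, we show that for a flip angle $\theta\in(0,\pi)$ an optimal control of energy $E$ on $[0,t_f]$ satisfies

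$$
u(t_f-s)\approx-\mu\,\Phi'(\mu s),\qquad \mu=\frac{E}{4\sin^2(\theta/2)},
$$

where $\Phi$ is the solution, regular at the origin, of

$$
s\Phi''+\Phi'+\sin\Phi=0,\qquad \Phi(0)=\theta .
\tag{1.2}
$$

The relative $L^2$ error is small whenever the frequencies lie in $[-\Omega,\Omega]$ and $E\gg\Omega+1/t_f$. The frequency set may be a band, a finite sample, or a Cantor set. For a finite union of bands, a fixed uniform tolerance, and $t_f\to\infty$, we find a second limit shape, which is obtained from a single initial value problem.

Equation (1.2) is the self-similar sine-Gordon equation, a case of Painlevé III. It is known in optics as the equation of Burnham–Chiao ringing [12], and Painlevé III also governs rogue waves of infinite order [13]. Our second limit is an isomonodromic system of the type introduced in [14]. The contribution here is the proof that energy minimization selects these functions. The main step is a comparison argument showing that an optimal pulse produces almost no change in the terminal error at frequencies of order $E$.

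The paper is organized as follows. Section 2 relates the energy and the control to the terminal state. Section 3 proves convergence to the Painlevé III pulse, and Section 4 treats long horizons. Section 5 gives examples, including the design problem of [1]. Three supporting arguments are in the Appendix.

## 2. Frequency-domain description of minimum-energy excitation

Fix $\theta\in(0,\pi)$, and put $X_f=(\sin\theta,0,\cos\theta)^T$ and $\sigma=\sin^2(\theta/2)$. For a compact set $K\subset\mathbb R$ and $0\le\varepsilon<2\sqrt\sigma$, consider

$$
\begin{aligned}
\min\quad &E(u)=\int_0^{t_f}|u(t)|^2dt,\\
\text{s.t.}\quad &(1.1),\quad X(0,\omega)=(0,0,1)^T,\\
&|X(t_f,\omega)-X_f|\le\varepsilon\quad\text{for all }\omega\in K .
\end{aligned}
\tag{P1}
$$

The *error profile* of a control is $p_u(\omega)=\frac14|X(t_f,\omega)-X_f|^2$, defined for all $\omega\in\mathbb R$. The zero control has $p_u\equiv\sigma$.

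Unless stated otherwise, $C$ denotes constants that depend only on $\theta$, and $\|\cdot\|$ is the $L^2$ norm. We write $PW[\alpha,\beta]$ for the space of functions $\int_\alpha^\beta\phi(x)e^{i\omega x}dx$ with $\phi\in L^2$, scalar or vector valued. Thus $H^2=PW[0,\infty)$ is the Hardy space of the upper half-plane $\mathbb C_+$. We use the standard facts on Hardy spaces and on the Hilbert transform $\mathcal H$ found in [15].

### 2.1. Spinor representation

System (1.1) is the image, at $z=\omega$, of

$$
\dot\xi=\big(izP+Q(u)\big)\xi,\qquad 
P=\begin{bmatrix}0&0\\0&1\end{bmatrix},\quad 
Q(u)=\frac12\begin{bmatrix}0&-\bar u\\ u&0\end{bmatrix},
\tag{2.1}
$$

under the map $\xi=(a,b)^T\mapsto X$ given by $x_1+ix_2=2\bar ab$ and $x_3=|a|^2-|b|^2$. The initial state is $e_1=(1,0)^T$. Let

$$
\mathcal S=\{\xi:\ \xi-e_1\in H^2,\ |\xi|=1\text{ a.e. on }\mathbb R\}.
$$

Elements of $\mathcal S$ are bounded by $1$ on $\mathbb C_+$.

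**Lemma 2.1.** *A solution of (2.1) with $u\in L^2(t_0,t_1)$ that starts in $\mathcal S$ remains in $\mathcal S$. If it starts at $e_1$, then $\xi(t)-e_1\in PW[0,t-t_0]$. Two solutions in $\mathcal S$ with controls $u,\tilde u$ satisfy*

$$
\Big[\|\xi-\tilde\xi\|^2\Big]_{t_0}^{t_1}
=\frac\pi2\int_{t_0}^{t_1}|u-\tilde u|^2dt
+2\operatorname{Re}\int_{t_0}^{t_1}\big\langle Q(u-\tilde u)(\tilde\xi-e_1),\,\xi-\tilde\xi\big\rangle dt .
\tag{2.2}
$$

*Proof:* See Appendix 7.1. □

We measure time backward from the endpoint. The *reversed pulse* of $u$ is $q(s)=u(t_f-s)$, extended by zero for $s>t_f$. For any $q\in L^2(0,\infty)$, the transition matrix over the last $s$ units of time solves

$$
\partial_sV=V\big(izP+Q(q(s))\big),\qquad V(0,z)=I .
$$

It is entire in $z$, unitary on $\mathbb R$, and contractive on $\mathbb C_+$. Moreover,

$$
\det V=e^{izs},\qquad |V^{\pm1}|\le e^{s|\operatorname{Im}z|},\qquad Ve_1-e_1\in PW[0,s].
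$$

By the Arzelà–Ascoli theorem, weak $L^2$ convergence of $q$ implies convergence of $V(s,z)$ for each $s$ and $z$.

Given a terminal spinor $\psi_0$, set $\psi_s=V(s)^{-1}\psi_0$. We call $(q,\psi_0)$ *consistent* if $\psi_s\in\mathcal S$ for all $s\ge0$, and *admissible* if also $\|\psi_s-e_1\|\to0$ as $s\to\infty$. Every control on $[0,t_f]$ gives an admissible pair, with $\psi_s=e_1$ for $s\ge t_f$. Taking $\tilde u=0$ and $\tilde\xi=e_1$ in (2.2), we see that a consistent pair is admissible exactly when

$$
\|\psi_s-e_1\|^2=\frac\pi2\int_s^\infty|q|^2
\tag{2.3}
$$

holds at $s=0$, and then it holds for all $s$.

### 2.2. Energy and error profile

Let $n=(\cos\frac\theta2,\sin\frac\theta2)^T$, a spinor of the target, and $n^\perp=(\sin\frac\theta2,-\cos\frac\theta2)^T$. Write $\psi_0\in\mathcal S$ as

$$
\psi_0=\cos\tfrac\theta2\;G\,n+\sin\tfrac\theta2\;F\,n^\perp .
\tag{2.4}
$$

Then $F$ and $G$ are bounded, $F-1$ and $G-1$ lie in $H^2$, and the error profile is

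$$
p=\sigma|F|^2=1-(1-\sigma)|G|^2 .
$$

For a control on $[0,t_f]$, it follows that $p-\sigma\in PW[-t_f,t_f]$. The entire extension $p(z)=\sigma F(z)\overline{F(\bar z)}$ satisfies $|p(z)|\le e^{t_f|\operatorname{Im}z|}$.

Put $v_F=-\log|F|$ and $v_G=-\log|G|$ on $\mathbb R$, and define

$$
D(p)=\sigma\log\frac\sigma p+(1-\sigma)\log\frac{1-\sigma}{1-p}=2\sigma v_F+2(1-\sigma)v_G,\qquad 
\mathcal D(p)=\frac2\pi\int_{\mathbb R}D(p)\,d\omega .
$$

The function $D$ is convex and nonnegative, and $D(\sigma)=0$. Since $\sigma e^{-2v_F}+(1-\sigma)e^{-2v_G}=1$,

$$
\begin{aligned}
D(p)&=\sigma(e^{-2v_F}-1+2v_F)+(1-\sigma)(e^{-2v_G}-1+2v_G)\\
&\ge C^{-1}\big[\min(|v_F|,v_F^2)+\min(|v_G|,v_G^2)\big].
\end{aligned}
\tag{2.5}
$$

For real $v$ with $\Lambda(v):=\int\min(|v|,v^2)\,d\omega<\infty$, let

$$
O[v](z)=\exp\Big(-\frac1{\pi i}\int\frac{v(x)}{x-z}\,dx\Big).
$$

This is an outer function with boundary values $e^{-v-i\mathcal Hv}$.

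**Lemma 2.2.** *If $v,\tilde v\ge\frac12\log(\sigma(1-\sigma))$ and $\Lambda(v),\Lambda(\tilde v)<\infty$, then $\|O[v]-O[\tilde v]\|^2\le C\Lambda(v-\tilde v)$.*

*Proof:* With $h=v-\tilde v$, the difference is at most $C\min(1,|h|+|\mathcal Hh|)$. Split $h=h_1+h_2$ with $h_1=h\mathbf 1_{\{|h|>1\}}$. We have $\|\mathcal Hh_2\|=\|h_2\|$, and the weak type $(1,1)$ inequality gives

$$
\int\min(1,|\mathcal Hh_1|^2)\,d\omega=\int_0^12\tau\,\big|\{|\mathcal Hh_1|>\tau\}\big|\,d\tau\le C\|h_1\|_{L^1}.\qquad\square
$$

The next lemma is a version of the energy formulas of [9, 10], written relative to the target. The use of a sum rule with nonnegative entropy terms follows [16].

**Lemma 2.3.** *An admissible pair with $E=\|q\|^2$ satisfies $\mathcal D(p)\le E$ and*

$$
\|F-O[v_F]\|^2+\|G-O[v_G]\|^2\le C\big(E-\mathcal D(p)\big).
$$

*Proof:* The first component of $\psi_0$ is $a=\sigma F+(1-\sigma)G$, and $\operatorname{Re}(1-a)=\frac12|\psi_0-e_1|^2$ on $\mathbb R$. The Poisson formula and (2.3) give $y\operatorname{Re}(1-a(iy))\to E/4$ as $y\to\infty$. Functions in $H^2$ are $o(y^{-1/2})$ at $iy$, so expanding the logarithms gives

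$$
-y\big[\sigma\log|F(iy)|+(1-\sigma)\log|G(iy)|\big]\to E/4 .
$$

Factor $F$ and $G$ into inner and outer parts. The outer parts contribute $y$ times the Poisson integral of $D(p)/2$, which increases to $\mathcal D(p)/4$. The inner parts $I_F,I_G$ contribute nonnegative terms. Hence $\mathcal D(p)\le E$ and

$$
\limsup_{y\to\infty}\,y\log\frac1{|I_F(iy)|}\le\frac{E-\mathcal D(p)}{4\sigma}.
$$

By (2.5), $\Lambda(v_F)<\infty$, and we may normalize $I_F$ so that $F=I_F\,O[v_F]$. With $\kappa_y=I_F(iy)/|I_F(iy)|$, the Poisson formula gives

$$
\int\frac{y^2}{\omega^2+y^2}|I_F-\kappa_y|^2d\omega=2\pi y\big(1-|I_F(iy)|\big)\le2\pi y\log\frac1{|I_F(iy)|}.
$$

Fatou's lemma, along a sequence with $\kappa_y\to\kappa$, yields $\|F-\kappa O[v_F]\|^2\le C(E-\mathcal D(p))$. Both $F-1$ and $O[v_F]-1$ lie in $L^2$, the latter by Lemma 2.2, so $\kappa=1$. The argument for $G$ is the same. □

**Lemma 2.4.** *If $0\le p\le1$, $p-\sigma\in PW[-t_f,t_f]$, and $\mathcal D(p)<\infty$, then some $u\in L^2(0,t_f)$ has $p_u=p$ and $E(u)\le\mathcal D(p)$.*

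*Proof:* See Appendix 7.2. □

**Remark 1 (Feasibility).** Lemma 2.4 applies to

$$
p(\omega)=\sigma\prod_{j=1}^N\Big(1-\operatorname{sinc}^2\frac{t_f(\omega-\omega_j)}{2N}\Big),\qquad \operatorname{sinc}x=\frac{\sin x}x .
$$

So (P1) is feasible for finite $K$ and $\varepsilon=0$. Taking all $\omega_j=0$ and $N$ large shows that it is feasible for every $K$ when $\varepsilon>0$. Minimizers then exist by weak compactness. If $K$ is infinite, $\varepsilon=0$ is infeasible, because $p_u$ is entire and not identically zero. Weak compactness then shows that, for fixed $t_f$, the optimal energy tends to infinity as $\varepsilon\to0$.

### 2.3. Recovering the control from the terminal state

The following estimate turns closeness of terminal spinors into closeness of controls. Its first part inverts an operator of the form identity plus skew-adjoint. This device is familiar from the Marchenko equation [11] and is used for the discrete nonlinear Fourier transform in [17].

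**Lemma 2.5.** *Let $(q,\psi_0)$ and $(\tilde q,\tilde\psi_0)$ be consistent, with $|\tilde G|\ge1$ on $\mathbb C_+$, and put $d=\|\psi_0-\tilde\psi_0\|$. Then*

$$
\sup_{s\ge0}\|\psi_s-\tilde\psi_s\|\le Cd .
\tag{2.6}
$$

*If both pairs are admissible and $\tilde E(s)=\int_s^\infty|\tilde q|^2$, then for every $S>0$,*

$$
\|q-\tilde q\|^2\le Cd^2\Big(1+\int_0^S\tilde E(s)\,ds\Big)+C\tilde E(S).
\tag{2.7}
$$

*Proof:* Fix $s$. Let $w,\tilde w$ be the first columns of $V(s),\tilde V(s)$, and write $\psi_s=(a_s,b_s)^T$. On $\mathbb R$ we have $w^*\psi_0=a_s$ and $\det[w,\psi_0]=e^{i\omega s}b_s$. Write $w-\tilde w=xn+yn^\perp$ with $x,y\in PW[0,s]$, and $\tilde\psi_0=gn+fn^\perp$. Subtracting the identities for the two pairs gives

$$
\bar gx+\bar fy=\overline{a_s-\tilde a_s}+r_1,\qquad 
gy-fx=e^{i\omega s}(b_s-\tilde b_s)+r_2,
\tag{2.8}
$$

where $\bar r_1=-w^*(\psi_0-\tilde\psi_0)$ and $r_2=-\det[w,\psi_0-\tilde\psi_0]$. Since $|w|=1$, we have $\|r_1\|^2+\|r_2\|^2=d^2$.

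Let $T_\phi$ be multiplication by $\phi$, compressed to $PW[0,s]$. The map $\phi\mapsto T_\phi$ is multiplicative on $H^\infty$, because $e^{i\omega s}H^2$ is invariant. Thus $T_g$ is invertible, with $\|T_g^{-1}\|\le1/\cos\frac\theta2$. Projection onto $PW[0,s]$ removes the first term on each right side of (2.8). With $T=T_{f/g}$, we obtain

$$
\|x+T^*y\|^2+\|y-Tx\|^2\le d^2/\cos^2\tfrac\theta2 .
$$

The cross terms on the left cancel, so $\|x\|^2+\|y\|^2\le d^2/\cos^2\frac\theta2$. Returning to (2.8) proves (2.6).

Next, (2.2), (2.3), and (2.6) give

$$
\frac\pi2\int_0^S|q-\tilde q|^2\le d^2+Cd\int_0^S|q-\tilde q|\,\tilde E^{1/2}.
$$

By Young's inequality, the left side is bounded by the first term of (2.7). Finally,

$$
\int_S^\infty|q|^2=\frac2\pi\|\psi_S-e_1\|^2\le C\big(d^2+\tilde E(S)\big),
$$

which controls the rest. □

## 3. Convergence to the Painlevé III Pulse

### 3.1. The limiting pulse

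The regular solution of (1.2) is the solution of

$$
\Phi(s)=\theta+s\int_0^1\log\tau\,\sin\Phi(s\tau)\,d\tau .
$$

By contraction it is unique and analytic near $0$, and it extends to all $s\ge0$. The function $w(r)=\exp\big(\frac i2\Phi(r^2/4)\big)$ solves the third Painlevé equation

$$
w''=\frac{w'^2}{w}-\frac{w'}r-\frac14\Big(w^3-\frac1w\Big).
$$

For $\mu>0$, define $q_\mu(s)=-\mu\Phi'(\mu s)$.

**Lemma 3.1.** *We have $\|q_\mu\|^2=4\sigma\mu$ and $\int_s^\infty q_\mu^2\le C\sqrt{\mu/s}$. The pulse $q_\mu$ forms an admissible pair with the terminal spinor (2.4) given by*

$$
F(z)=e^{-i\mu/z},\qquad G(z)=1 .
\tag{3.1}
$$

*Proof:* The function $U(s)=s\Phi'^2+2(1-\cos\Phi)$ satisfies $U'=-\Phi'^2$ and $U(0)=4\sigma$. Appendix 7.3 shows that $U(s)\le Cs^{-1/2}$. Hence $\int_s^\infty q_\mu^2=\mu U(\mu s)$, which gives the first two claims.

For the last claim we use the sine-Gordon Lax pair [18]. The function $\varphi(s,\mu)=\Phi(\mu s)$ satisfies $\varphi_{s\mu}=-\sin\varphi$. Let $\Pi(\varphi)$ be the orthogonal projection onto $(\sin\frac\varphi2,-\cos\frac\varphi2)^T$, and put

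$$
A=-izP+\varphi_s\,Q(1),\qquad B=-\frac iz\,\Pi(\varphi).
$$

Since $d\Pi/d\varphi=[Q(1),\Pi]$ and $[P,\Pi]=-\sin\varphi\;Q(1)$,

$$
A_\mu-B_s+[A,B]=(\varphi_{s\mu}+\sin\varphi)\,Q(1)=0 .
$$

Define $\chi(s,\mu,z)$ by $\chi_\mu=B\chi$ and $\chi(s,0,z)=e_1$. Then $\chi_s-A\chi$ solves the same linear equation in $\mu$ and vanishes at $\mu=0$. Thus $\chi_s=A\chi$, which is (2.1) in backward time with pulse $q_\mu$.

The equation in $\mu$ shows that $\chi$ is analytic for $z\ne0$ and equals $e_1+O(1/z)$ at infinity. It also gives $|\chi|\le1$ on $\mathbb C_+$ and $|\chi|=1$ on $\mathbb R\setminus\{0\}$. Hence $\chi(s,\mu,\cdot)\in\mathcal S$ for every $s$. At $s=0$ we have $\chi=\exp(-i\mu\Pi(\theta)/z)e_1$, which is (3.1). The substitution $\omega\mapsto1/\omega$ gives

$$
\|e^{-i\mu/\omega}-e^{-i\mu'/\omega}\|^2=2\pi|\mu-\mu'|\qquad(\mu,\mu'\in\mathbb R).
\tag{3.2}
$$

Therefore $\|\chi(0,\mu,\cdot)-e_1\|^2=2\pi\sigma\mu=\frac\pi2\|q_\mu\|^2$, and the pair is admissible by (2.3). □

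### 3.2. A competing error profile

Given any control, we construct a notch filter of the same duration. The notch lies below the error profile near the origin, even at the zeros of the profile, and it is almost flat beyond a comparable range.

**Lemma 3.2.** *There is a constant $L=L(\theta)$ with the following property. Let $u\in L^2(0,t_f)$ and $\rho\ge\max\{1/t_f,\sqrt{E(u)/t_f}\}$. Then $p_u$ has at most $C\rho t_f$ zeros in $[-\rho,\rho]$, counted with multiplicity. Moreover, there is a real function $k$ with $1-k\in PW[-t_f,t_f]$ such that*

$$
0\le\sigma k\le\frac{1+\sigma}2\ \text{ on }\mathbb R,\qquad 
k\le p_u\ \text{ on }[-\rho,\rho],\qquad 
|1-k(\omega)|\le\frac{L\rho}{2|\omega|}\ \text{ for }|\omega|\ge L\rho .
$$

*Proof:* Put $p(z)=p_u(\rho z)$ and $M=\rho t_f\ge1$, so that $|p(z)|\le e^{M|\operatorname{Im}z|}$. By Lemma 2.3,

$$
\int D(p)\le\frac{\pi E(u)}{2\rho}\le\frac{\pi M}2 .
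$$

Hence $p(x_0)\ge e^{-CM}$ for some $x_0\in[-1,1]$. Jensen's formula on $|z-x_0|\le6$ shows that the number $N$ of zeros of $p$ in $|z|\le2$ is at most $CM$.

Let $Z$ be the monic polynomial with these zeros. Since $|Z|\ge1$ on $|z|=3$, we have $|p/Z|\le e^{3M}$ on $|z|\le3$. Also $p/Z$ has no zeros in $|z|\le2$, and $|(p/Z)(x_0)|\ge e^{-CM}$. Harnack's inequality for $3M-\log|p/Z|$ gives

$$
p\ge e^{-CM}|Z|\quad\text{on }[-1,1].
\tag{3.3}
$$

Let $m=\max\{N,\lceil M\rceil\}$, so that $M\le m\le CM$. The window $w(z)=\operatorname{sinc}^{2m}(Mz/8m)$ has exponential type $M/4$ and satisfies

$$
4^{-m}\le|w|\le4^m\ \text{ on }|z|\le3,\qquad 
0\le w(x)\le\Big(\frac C{1+|x|}\Big)^{2m}\ \text{ on }\mathbb R .
$$

Define $k_1=1-wY$, where $Y$ is the Hermite interpolant of $1/w$ at the zeros of $Z$:

$$
Y(z)=\frac1{2\pi i}\oint_{|\zeta|=3}\frac{Z(\zeta)-Z(z)}{(\zeta-z)Z(\zeta)w(\zeta)}\,d\zeta .
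$$

On $\mathbb R$ we have $|Y(x)|\le C^m(1+|x|)^m$. For $|z|<3$, Cauchy's formula gives

$$
k_1(z)=\frac{w(z)Z(z)}{2\pi i}\oint_{|\zeta|=3}\frac{d\zeta}{(\zeta-z)Z(\zeta)w(\zeta)} .
$$

Using (3.3) and $|Z|\le3^m$ on $[-1,1]$, we conclude that

$$
|k_1|^2\le C^mp\ \text{ on }[-1,1],\qquad 
|1-k_1(x)|\le\Big(\frac C{1+|x|}\Big)^m\ \text{ on }\mathbb R .
$$

To remove the factors $C^m$, take $L\ge4$ and set

$$
k_2(x)=\int_{|y|>L/2}w(x-y)\,dy\Big/\int_{\mathbb R}w .
$$

Then $0\le k_2\le1$. With constants independent of $L$, we have $k_2\le(C/L)^m$ for $|x|\le L/4$ and $1-k_2\le(C/|x|)^m$ for $|x|\ge L$.

Both $1-k_1$ and $1-k_2$ are bounded and lie in $PW[-M/4,M/4]$. So $k=|k_1|^2k_2$ has $1-k\in PW[-M,M]$. For large $L$ it satisfies

- $k\le(C/L)^mp$ on $[-1,1]$;
- $k\le(C/L)^m$ for $|x|\le L/4$;
- $k\le(1+C/L)^2$ for $|x|\ge L/4$;
- $|1-k|\le C/|x|$ for $|x|\ge L$.

Choose $L$ large in terms of $\theta$, and undo the scaling. □

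### 3.3. Universality of the optimal shape

We call $u\in L^2(0,t_f)$ *$\delta$-efficient on $[-\Omega,\Omega]$* if

$$
E(u)\le E(u')+\delta\quad\text{for every }u'\in L^2(0,t_f)\text{ with }p_{u'}\le p_u\text{ on }[-\Omega,\Omega].
$$

Every minimizer of (P1) with $K\subset[-\Omega,\Omega]$ is $0$-efficient. The same holds when the terminal error on $K$ is measured in any weighted $L^p$ norm, whether as a constraint or as a penalty.

**Theorem 3.3.** *Let $\theta\in(0,\pi)$, $t_f>0$, and $\Omega,\delta\ge0$. Suppose that $u$ is $\delta$-efficient on $[-\Omega,\Omega]$, with energy $E>0$ and reversed pulse $q$. Put*

$$
\mu=\frac E{4\sin^2(\theta/2)},\qquad \eta=\frac{\Omega+\delta}E+\frac1{\sqrt{Et_f}} .
$$

*Then, with $C$ depending only on $\theta$,*

$$
\int_0^\infty\Big|\frac1\mu\,q\Big(\frac s\mu\Big)+\Phi'(s)\Big|^2ds\le C\eta^{1/4}.
\tag{3.4}
$$

*Proof:* We must show that $\|q-q_\mu\|^2\le CE\eta^{1/4}$. Since $\|q\|^2=\|q_\mu\|^2=E$, we may assume $\eta<1$. Then $\rho=\eta E$ satisfies

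$$
\max\{\Omega,\ \delta,\ 1/t_f,\ \sqrt{E/t_f}\}\le\rho<E .
$$

Let $p=p_u$, take $k$ from Lemma 3.2, and set

$$
\hat p=\tfrac12(p+\sigma k),\qquad J=[-L\rho,L\rho].
$$

Then $\hat p-\sigma\in PW[-t_f,t_f]$, and $\hat p\le p$ on $[-\Omega,\Omega]$. Also $p/2\le\hat p\le(3+\sigma)/4$ everywhere, so

$$
D(\hat p)\le2\sigma v_F+C\quad\text{on }J .
$$

Outside $J$ we have $\sigma/2\le\sigma k\le(1+\sigma)/2$, and convexity gives

$$
D(\hat p)\le\tfrac12D(p)+\tfrac12D(\sigma k)\le\tfrac12D(p)+C\rho^2/\omega^2 .
$$

Lemma 2.4 and the efficiency of $u$ imply $E\le\mathcal D(\hat p)+\delta$. Subtracting $\mathcal D(p)$, we obtain

$$
\big(E-\mathcal D(p)\big)+\frac{4(1-\sigma)}\pi\int_Jv_G+\frac1\pi\int_{\mathbb R\setminus J}D(p)\le C\rho .
$$

The first and third terms are nonnegative, and $v_G\ge-C$. Therefore

$$
\big(E-\mathcal D(p)\big)+\int_J|v_G|+\int_{\mathbb R\setminus J}D(p)\le C\rho .
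\tag{3.5}
$$

Thus all but $O(\rho)$ of the energy is accounted for by $v_0=v_F\mathbf 1_J$. We now use this to identify the terminal spinor. By (2.5) and (3.5), $\Lambda(v_G)+\Lambda(v_F-v_0)\le C\rho$. Lemmas 2.2 and 2.3 then give

$$
\|G-1\|^2+\|F-O[v_0]\|^2\le C\rho .
$$

Let $\mu_0=\frac1\pi\int v_0$. By (3.5), $E=4\sigma\mu_0+O(\rho)$, so $|\mu-\mu_0|\le C\rho$. Since $v_0\ge-C$, we also have $\int|v_0|\le CE$. For $|\omega|\ge2L\rho$, it follows that $O[v_0]=e^{-i\mathcal Hv_0}$ with

$$
\Big|\mathcal Hv_0(\omega)-\frac{\mu_0}\omega\Big|=\frac1\pi\Big|\int_J\frac{x\,v_0(x)}{\omega(\omega-x)}\,dx\Big|\le\frac{CE\rho}{\omega^2}.
$$

Hence

$$
\|O[v_0]-e^{-i\mu_0/\omega}\|^2\le C\rho+C\int\min\Big(1,\frac{E\rho}{\omega^2}\Big)^2d\omega\le C\sqrt{E\rho}.
$$

Together with (3.2), these bounds show that the distance $d$ from $\psi_0$ to the spinor (3.1) satisfies $d^2\le C\sqrt{E\rho}=CE\eta^{1/2}$.

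Finally, apply (2.7) with $\tilde q=q_\mu$. By Lemma 3.1,

$$
\|q-q_\mu\|^2\le CE\Big[\eta^{1/2}\big(1+\sqrt{ES}\big)+\frac1{\sqrt{ES}}\Big].
$$

The choice $ES=\eta^{-1/2}$ completes the proof. □

**Remark 2 (Concentration at the Endpoint).** By (3.4) and Lemma 3.1, the fraction of the energy spent before the last $S/E$ units of time is $O(S^{-1/2}+\eta^{1/4})$. The limit is real, so the fraction carried by the second input $u_2$ is $O(\eta^{1/4})$.

## 4. Optimal Control over Long Horizons

We now keep the tolerance fixed and let $t_f\to\infty$. In this section constants may also depend on $K$ and $\varepsilon$. Assume that

$$
K=[\omega_1,\omega_2]\cup\dots\cup[\omega_{2r-1},\omega_{2r}],\qquad\omega_1<\dots<\omega_{2r},\qquad0<\varepsilon<2\sqrt\sigma,
$$

and define

$$
p_0=\frac{\varepsilon^2}4,\qquad 
\lambda=\frac1{2\pi}\log\frac{\sigma(1-p_0)}{(1-\sigma)p_0},\qquad 
E_\infty=\frac2\pi|K|\,D(p_0).
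$$

Attach an auxiliary spin $Y_j\in\mathbb R^3$ to each band edge, and run these spins backward from the target under the feedback law

$$
\frac{dY_j}{ds}=-\mathcal A(\omega_j,q)Y_j,\qquad Y_j(0)=X_f,\qquad 
q(s)=\frac{i\lambda}s\sum_{j=1}^{2r}(-1)^j\big(Y_{j,1}+iY_{j,2}\big).
\tag{4.1}
$$

**Theorem 4.1.** *Under these assumptions, (4.1) has exactly one solution with $q\in L^1_{\rm loc}[0,\infty)$. Its pulse $q_\infty$ satisfies $\|q_\infty\|^2=E_\infty$. Every feasible control for (P1), on any horizon, has energy at least $E_\infty$. If the energies of a sequence of feasible controls tend to $E_\infty$, then their reversed pulses converge to $q_\infty$ in $L^2(0,\infty)$. This applies in particular to the minimizers of (P1) as $t_f\to\infty$.*

*Proof:* **The optimal value.** Since $D$ decreases on $(0,\sigma]$, Lemma 2.3 gives $E(u)\ge E_\infty$ for every feasible $u$.

Conversely, take $0<p_1<p_0$ and a continuous, compactly supported $\phi$ with $\mathbf 1_K\le\phi\le1$. Let $\phi_{t_f}$ be its convolution with the Fejér kernel of type $t_f$, and put $p=\sigma-(\sigma-p_1)\phi_{t_f}$. For large $t_f$ we have $p\le p_0$ on $K$. Convexity gives $\mathcal D(p)\le\frac2\pi D(p_1)\int\phi$, which can be made arbitrarily close to $E_\infty$. By Lemma 2.4, the optimal values tend to $E_\infty$.

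**Convergence of the terminal spinors.** Let $c_F=\frac12\log(\sigma/p_0)$ and $c_G=\frac12\log\frac{1-\sigma}{1-p_0}<0$. Define $\psi^\infty\in\mathcal S$ by (2.4) with

$$
F_\infty=O[c_F\mathbf 1_K]=\prod_j(z-\omega_j)^{i(-1)^jc_F/\pi},\qquad G_\infty=O[c_G\mathbf 1_K].
$$

Both functions are bounded and bounded away from zero on $\mathbb C_+$, and $|G_\infty|\ge1$. For a feasible control,

$$
E-E_\infty=\big(E-\mathcal D(p)\big)+\frac2\pi\int_{\mathbb R\setminus K}D(p)+\frac2\pi\int_K\big(D(p)-D(p_0)\big).
$$

Because $pD'(p)=(p-\sigma)/(1-p)$ and $p\le p_0$ on $K$, we have there

$$
D(p)-D(p_0)\ge(\sigma-p_0)\log\frac{p_0}p\ge C^{-1}\big(|v_F-c_F|+|v_G-c_G|\big).
$$

Using (2.5) outside $K$, and then Lemmas 2.2 and 2.3, we obtain

$$
\|\psi_0-\psi^\infty\|^2\le C(E-E_\infty).
\tag{4.2}
$$

**Convergence of the pulses along subsequences.** Let $(q^{(l)},\psi_0^{(l)})$ come from feasible controls with energies tending to $E_\infty$. Pass to a subsequence along which $q^{(l)}\rightharpoonup q$ in $L^2$ and $\psi_0^{(l)}\to\psi^\infty$ a.e.

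For each $s$, the spinors $\psi_s^{(l)}$ converge a.e. to $\psi_s=V(s)^{-1}\psi^\infty$, and $\psi_s^{(l)}-e_1$ is bounded in $H^2$. Thus $(q,\psi^\infty)$ is consistent. Each $\psi_s^{(l)}$ equals $e_1$ for large $s$, so (2.6) and (4.2) show that this pair is admissible. By (2.3),

$$
\|q\|^2=\frac2\pi\|\psi^\infty-e_1\|^2=\lim_l\|q^{(l)}\|^2=E_\infty .
$$

The convergence is therefore strong.

**The feedback law.** We use the Liouville argument of isomonodromy theory [14]. On $\mathbb C_+$, let

$$
\Psi(s,z)=V(s,z)^{-1}\big[\psi^\infty(z),\,F_\infty(z)n^\perp\big],\qquad B=\Psi_z\Psi^{-1}.
$$

Since $\lambda=(c_F-c_G)/\pi$, we have

$$
B=-V^{-1}V_z+V^{-1}B_0V,\qquad 
B_0=\frac{F_\infty'}{F_\infty}\,I-\sum_j\frac{i(-1)^j\lambda}{z-\omega_j}\,nn^T .
$$

So $B$ extends meromorphically to $\mathbb C$ and is skew-Hermitian on $\mathbb R$. Its poles are simple and lie at the $\omega_j$. Up to a multiple of $I$, its residue $R_j$ at $\omega_j$ equals $-i(-1)^j\lambda\,n_jn_j^*$, where $n_j=V(s,\omega_j)^{-1}n$.

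We claim that, for fixed $s$, $B$ is bounded near infinity. In the strip $|\operatorname{Im}z|\le1$ this follows from the formula above. On $\mathbb C_+$, the matrix

$$
\Xi=\Psi e^{izsP}=\big[\psi_s,\ F_\infty\operatorname{adj}(V)\,n^\perp\big]
$$

is bounded, and $\det\Xi=-\cos\frac\theta2\,F_\infty G_\infty$ is bounded away from zero. By Cauchy's estimate, $B=\Xi_z\Xi^{-1}-is\,\Xi P\Xi^{-1}$ is bounded for $\operatorname{Im}z\ge1$. The symmetry $B(\bar z)=-B(z)^*$ covers $\operatorname{Im}z\le-1$. Liouville's theorem now gives

$$
B(s,z)=R_0(s)+\sum_{j=1}^{2r}\frac{R_j(s)}{z-\omega_j},\qquad R_0(0)=0,
$$

with coefficients that are absolutely continuous in $s$.

Put $A=-izP-Q(q)$. From $\Psi_s=A\Psi$ we get $B_s=-iP+[A,B]$. At $z=\infty$, the terms of order $z$ show that $R_0$ is diagonal. The terms of order one give

$$
R_0'=-iP-[Q(q),R_0]-i\Big[P,\sum_{j\ge1}R_j\Big].
$$

The diagonal part yields $R_0=-isP$. The off-diagonal part then yields $[P,\ sQ(q)+\sum_{j\ge1}R_j]=0$, whose $(2,1)$ entry is

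$$
\frac{sq}2=i\lambda\sum_j(-1)^j(n_jn_j^*)_{21}.
$$

This is (4.1), with $Y_j$ the Bloch vector of $n_j$.

**Uniqueness.** For any solution of (4.1), the sum $\Sigma=\sum_j(-1)^jY_j$ satisfies

$$
\Sigma'=-\mathcal A(0,q)\Sigma-\sum_j(-1)^j\mathcal A(\omega_j,0)Y_j,\qquad\Sigma(0)=0 .
$$

The matrix $\mathcal A(0,q)$ is skew-symmetric, so $|\Sigma(s)|\le Cs$. For two solutions, let $\Delta(s)=\sup_{[0,s]}\sum_j|Y_j-\tilde Y_j|$. Since $|q-\tilde q|\le\lambda|\Sigma-\tilde\Sigma|/s$, we have

$$
|\Sigma-\tilde\Sigma|(s)\le C\int_0^s\big(|\Sigma-\tilde\Sigma|+\Delta\big).
$$

On any bounded interval, Gronwall's inequality gives $|\Sigma-\tilde\Sigma|\le Cs\Delta$. Therefore

$$
\Delta(s)\le C\int_0^s|q-\tilde q|\le C\int_0^s\Delta,
$$

and $\Delta=0$. All subsequential limits thus coincide, and the whole sequence converges. □

**Remark 3 (Scope of the Two Limits).** Neither $\Omega/E$ nor $(Et_f)^{-1/2}$ can be dropped from $\eta$ in Theorem 3.3. For the first term, note that $q_\infty$ differs from every $q_\mu$, because by (2.2) admissible pairs with the same pulse have the same terminal spinor. For the second, take $K=\{0\}$ and $\varepsilon=0$, where the optimal control is constant. Both theorems assert convergence in $L^2$. They do not assert that a truncation of the limiting pulse meets the terminal tolerance.

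## 5. Examples

**Example 1 (Exact Excitation of $N$ Spins).** Let $K$ consist of any $N$ distinct frequencies in $[-\Omega,\Omega]$, and let $\varepsilon=0$. The zero count in Lemma 3.2 gives

$$
N\le C_0\max\{1,\ \Omega t_f,\ \sqrt{Et_f}\},\qquad C_0=C_0(\theta).
$$

If $N>C_0\max\{1,\Omega t_f\}$, then $\sqrt{Et_f}\ge N/C_0>\Omega t_f$, and so $\eta\le2C_0/N$. For every minimizer of (P1), the left side of (3.4) is then at most $CN^{-1/4}$, wherever the frequencies are placed.

**Example 2 (The Broadband $\pi/2$ Pulse).** As in [1, Example 3], take $\theta=\pi/2$ and $K=[-1,1]$. Require the terminal error to be at most $\varepsilon\le1/e$, either uniformly or in $L^2(K)$. In both cases the mean of $p$ over $K$ is at most $\varepsilon^2/4$. Here $D(p)\ge-\frac12\log(4p)$, so Lemma 2.3 and Jensen's inequality give $E\ge\frac4\pi\log(1/\varepsilon)$. For every $t_f\ge1$, every optimal control therefore satisfies

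$$
\int_0^\infty\Big|\frac2E\,q\Big(\frac{2s}E\Big)+\Phi'(s)\Big|^2ds\le C\Big(\log\frac1\varepsilon\Big)^{-1/8},
$$

with an absolute constant $C$. The limiting shape begins

$$
-\Phi'(s)=1-\frac{s^2}6+\frac{7s^4}{360}+O(s^6).
$$

**Example 3 (A Single Band and Painlevé V).** Let $K=[-\Omega,\Omega]$ in Theorem 4.1. System (4.1) is invariant under exchanging the two spins, negating their second components, and conjugating $q$. By uniqueness, $q_\infty$ is real. Writing $Y_2=(x,y,z)^T$, the system becomes

$$
x'=\Omega y-q_\infty z,\qquad y'=-\Omega x,\qquad z'=q_\infty x,\qquad q_\infty=-\frac{2\lambda y}s,
$$

with $(x,y,z)(0)=(\sin\theta,0,\cos\theta)$. One integration of these equations gives the limit of the globally optimal controls, with no iteration or shooting. For a band centered at $\omega_c$, the pulse is multiplied by $e^{-i\omega_cs}$.

The azimuth $\gamma=\arg(x+iy)$ satisfies

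$$
\gamma'=-\Omega-\frac{2\lambda}s\,z\sin^2\gamma,\qquad 
z'=-\frac{2\lambda}s(1-z^2)\sin\gamma\cos\gamma .
$$

Eliminating $z$ where $\sin\gamma\ne0$ gives

$$
\gamma''=(\gamma'^2-\Omega^2)\cot\gamma-\frac{\gamma'+\Omega}s+\frac{4\lambda^2}{s^2}\sin^3\gamma\cos\gamma .
$$

For $W=e^{2i\gamma}$ this is the fifth Painlevé equation

$$
W''=\Big(\frac1{2W}+\frac1{W-1}\Big)W'^2-\frac{W'}s-\frac{\lambda^2(W-1)^2}{2s^2}\Big(W-\frac1W\Big)-\frac{2i\Omega W}s+2\Omega^2\,\frac{W(W+1)}{W-1}.
$$

## 6. Conclusion

For flip angles in $(0,\pi)$, we have identified two limit shapes of minimum-energy controls for the Bloch ensemble with frequency dispersion. When the energy dominates the frequency offsets and the reciprocal duration, the optimal control is close to a terminal burst given by Painlevé III. To leading order, the frequency set, the error norm, and the horizon affect only its scale. For finitely many bands at a fixed uniform tolerance, the long-horizon limit is generated by feedback from the band edges. We do not claim that the exponent $1/4$ in Theorem 3.3 is optimal. Inversion, $\theta=\pi$, is not covered: there the regular solution of (1.2) is constant, and the constant in Lemma 2.5 diverges.

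## 7. Appendix

### 7.1. Proof of Lemma 2.1

Consider first the equation $\dot y=i\omega Py+h(t)+c(t)e_2$, where $e_2=(0,1)^T$, $y(t_0)\in H^2$, $h\in L^1(t_0,t_1;H^2)$, and $c\in L^2(t_0,t_1)$. Write $e^{-i\omega tP}y=y_0+y_1$ with

$$
y_0(t)=e^{-i\omega t_0P}y(t_0)+\int_{t_0}^te^{-i\omega\tau P}h(\tau)\,d\tau,\qquad 
y_1(t)=e_2\int_{t_0}^tc(\tau)e^{-i\omega\tau}d\tau .
$$

These formulas show that $y$ is continuous with values in $H^2$. The increment $y_1(t_1)-y_1(t)$ lies in $e_2\,PW[-t_1,-t]$, so it is orthogonal to $e^{-i\omega tP}H^2$. Hence $\langle y_0(t_1),y_1(t_1)\rangle=\int\langle\dot y_0,y_1\rangle dt$. Plancherel's theorem now gives

$$
\|y(t_1)\|^2-\|y(t_0)\|^2=2\pi\int|c|^2dt+2\operatorname{Re}\int\langle h,y\rangle dt .
\tag{7.1}
$$

The function $y=\xi-e_1$ solves this equation with $h=Q(u)y$ and $c=u/2$. Since $u\in L^1$, Picard iteration converges in $C([t_0,t_1];H^2)$. If $y(t_0)=0$, every iterate lies in $PW[0,t-t_0]$. The modulus $|\xi|$ is conserved for real $\omega$. This proves the first two assertions.

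For (2.2), apply (7.1) to $y=\xi-\tilde\xi$, with

$$
h=Q(u)y+Q(u-\tilde u)(\tilde\xi-e_1),\qquad c=\tfrac12(u-\tilde u).
$$

The first term of $h$ drops out because $Q(u)$ is skew-Hermitian. □

### 7.2. Proof of Lemma 2.4

We combine Levitan's periodization [19] with the Shinnar–Le Roux recursion [6]. Let $h=t_f/N$, $w_h(\omega)=\operatorname{sinc}^2(h\omega/2)$, and

$$
p_h(\omega)=\sum_{j\in\mathbb Z}(p\,w_h)(\omega+2\pi j/h).
$$

The weights $w_h(\omega+2\pi j/h)$ sum to one. Thus $0\le p_h\le1$ and $p_h\to p$ pointwise, and convexity gives

$$
\int_{-\pi/h}^{\pi/h}D(p_h)\le\int_{\mathbb R}D(p).
$$

The Fourier transform of $pw_h$ is continuous and supported in $[-t_f-h,t_f+h]$. So $p_h$ is a trigonometric polynomial of degree at most $N$ in $\zeta=e^{ih\omega}$.

By the Fejér–Riesz theorem, there are polynomials $F_h,G_h$ of degree at most $N$, without zeros in $|\zeta|<1$ and positive at $0$, such that $\sigma|F_h|^2=p_h$ and $(1-\sigma)|G_h|^2=1-p_h$ on $|\zeta|=1$. Form the spinor $\xi_h=(a_h,b_h)^T$ as in (2.4). The arithmetic-geometric mean inequality and Jensen's formula give

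$$
a_h(0)=\sigma F_h(0)+(1-\sigma)G_h(0)\ge F_h(0)^\sigma G_h(0)^{1-\sigma}\ge e^{-h\mathcal D(p)/8}.
$$

Choose $\gamma_N\in\mathbb C$, $|\gamma_N|<\pi$, with $e^{Q(\gamma_N)}e_1=\xi_h(0)/|\xi_h(0)|$. Since $|\xi_h|=1$ on the circle, its coefficients of orders $0$ and $N$ are orthogonal. Therefore $\operatorname{diag}(1,\zeta^{-1})e^{-Q(\gamma_N)}\xi_h$ is a polynomial spinor of degree at most $N-1$. It has unit length on the circle, and its first component is positive at $0$. Repeating this step, we find

$$
\xi_h=\big(e^{Q(\gamma_N)}e^{ih\omega P}\big)\cdots\big(e^{Q(\gamma_0)}e^{ih\omega P}\big)e_1,\qquad 
a_h(0)=\prod_j\cos\frac{|\gamma_j|}2\le e^{-\sum_j|\gamma_j|^2/8}.
$$

Let $u_h=\gamma_j/h$ on $[jh,(j+1)h)$ for $0\le j\le N$. The two bounds on $a_h(0)$ give $\|u_h\|^2\le\mathcal D(p)$. For real $\omega$,

$$
\big|e^{Q(\gamma)+ih\omega P}-e^{Q(\gamma)}e^{ih\omega P}\big|\le h|\omega||\gamma| .
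$$

So the state produced by $u_h$ at time $t_f+h$ differs from $\xi_h$ by at most $h|\omega|\,\|u_h\|_{L^1}$, which tends to zero. The last step of length $h$ changes that state by $o(1)$. Any weak limit $u$ of $u_h$ is therefore supported in $[0,t_f]$ and satisfies $p_u=p$ and $E(u)\le\mathcal D(p)$. □

### 7.3. Decay of the Painlevé III solution

Put $r=2\sqrt s$ and $y(r)=\Phi(s)$. Then $y''+y'/r+\sin y=0$ and $U=y'^2+2(1-\cos y)$. Since $U$ is nonincreasing, $|y|\le\theta<\pi$, and so $y^2+y'^2\le CU$. The function $\hat U=U+yy'/r$ thus satisfies $\hat U=U\,(1+O(1/r))$ and

$$
\frac{d\hat U}{dr}=-\frac{y'^2+y\sin y}r-\frac{2yy'}{r^2}.
$$

We have $y\sin y=2(1-\cos y)\cdot\frac y2\cot\frac y2$. The last factor is at least $\kappa=\frac\theta2\cot\frac\theta2\in(0,1)$, and also at least $1-Cy^2$.

For large $r$, the first bound gives $d\hat U/dr\le-(\kappa/r-C/r^2)\hat U$, so $U\le Cr^{-\kappa}$. The second bound then gives $d\hat U/dr\le-(1/r-Cr^{-1-\kappa})\hat U$. Hence $U\le C/r$, that is, $U\le Cs^{-1/2}$. □

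## 8. Bibliography

[1] S. Wang and J.-S. Li, "Fixed-endpoint optimal control of bilinear ensemble systems," arXiv:1601.03329, 2016.

[2] J.-S. Li and N. Khaneja, "Ensemble control of Bloch equations," *IEEE Trans. Automat. Control*, vol. 54, 2009.

[3] K. Beauchard, J.-M. Coron, and P. Rouchon, "Controllability issues for continuous-spectrum systems and ensemble controllability of Bloch equations," *Comm. Math. Phys.*, vol. 296, 2010.

[4] K. Kobzar, T. E. Skinner, N. Khaneja, S. J. Glaser, and B. Luy, "Exploring the limits of broadband excitation and inversion: II. Rf-power optimized pulses," *J. Magn. Reson.*, vol. 194, 2008.

[5] L. Van Damme, Q. Ansel, S. J. Glaser, and D. Sugny, "Robust optimal control of two-level quantum systems," arXiv:1704.07653, 2017.

[6] J. Pauly, P. Le Roux, D. Nishimura, and A. Macovski, "Parameter relations for the Shinnar–Le Roux selective excitation pulse design algorithm," *IEEE Trans. Med. Imaging*, vol. 10, 1991.

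[7] F. Ong, Z. Zhong, C. Liao, M. Lustig, S. S. Vasanawala, and J. M. Pauly, "SLfRank: Shinnar-Le-Roux pulse design with reduced energy and accurate phase profiles using rank factorization," arXiv:2103.07629, 2021.

[8] D. E. Rourke and P. G. Morris, "Half solitons as solutions to the Zakharov–Shabat eigenvalue problem for rational reflection coefficient with application in the design of selective pulses in nuclear magnetic resonance," *Phys. Rev. A*, vol. 46, p. 3631, 1992.

[9] C. L. Epstein, "Minimum energy pulse synthesis via the inverse scattering transform," *J. Magn. Reson.*, vol. 167, 2004.

[10] J. Magland and C. L. Epstein, "Exact half pulse synthesis via the inverse scattering transform," *J. Magn. Reson.*, vol. 171, 2004.

[11] J. F. Magland, *Discrete Inverse Scattering Theory for NMR Pulse Design*, Ph.D. thesis, University of Pennsylvania, 2004, arXiv:0903.4363.

[12] D. C. Burnham and R. Y. Chiao, "Coherent resonance fluorescence excited by short light pulses," *Phys. Rev.*, vol. 188, 1969.

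[13] D. Bilman, L. Ling, and P. D. Miller, "Extreme superposition: Rogue waves of infinite order and the Painlevé-III hierarchy," *Duke Math. J.*, vol. 169, 2020.

[14] M. Jimbo, T. Miwa, Y. Môri, and M. Sato, "Density matrix of an impenetrable Bose gas and the fifth Painlevé transcendent," *Physica D*, vol. 1, 1980.

[15] J. B. Garnett, *Bounded Analytic Functions*. Academic Press, 1981.

[16] R. Killip and B. Simon, "Sum rules for Jacobi matrices and their applications to spectral theory," *Ann. of Math.*, vol. 158, 2003.

[17] M. Alexis, L. Lin, G. Mnatsakanyan, C. Thiele, and J. Wang, "Infinite quantum signal processing for arbitrary Szegő functions," arXiv:2407.05634, 2024.

[18] M. J. Ablowitz, D. J. Kaup, A. C. Newell, and H. Segur, "Method for solving the sine-Gordon equation," *Phys. Rev. Lett.*, vol. 30, 1973.

[19] N. I. Achieser, *Theory of Approximation*. Ungar, 1956.
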